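\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{update}{Update}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Understanding Which Geometries\\ Survive On-policy Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the geometries that can be used in on-policy stochastic policy mirror descent, on finite discounted MDPs and without explicit exploration. A steep decomposable mirror map is described by a function $\phi(x)$, which is essentially the probability left to an action that trails the leader by $x$. This function decides both convergence and sample complexity.
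\emph{First}, at any fixed step size, the importance-sampled method converges almost surely on every MDP if and only if $x\phi(x)\to\infty$. Within this family, this answers the open question of Mei et al.\ (2021). For regular $\phi$ it proves their conjecture at every committal rate other than $1$, and it refutes the conjecture at $1$.
\emph{Second}, for integrable $\phi$ with at most exponential decay, the sample complexity at effective horizon $H$ is $1/\phi(\Theta(H))$ up to polynomial factors. The lower bound holds for all adaptive step sizes and batch sizes, even with an exact critic and with every state sampled at every iteration.
\emph{Third}, on-policy natural policy gradient therefore needs $e^{\Omega(H)}$ samples, and ensembles do not reduce this cost.
\emph{Finally}, the value baseline, which is known to restore almost sure convergence of natural policy gradient, leaves it exponentially slow at every constant step size.
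\end{abstract}

\section{Introduction}

With exact gradients, the choice of geometry in policy optimization affects speed but not correctness. Natural policy gradient (NPG) finds an $\eps$-optimal policy in $O(H^2/\eps)$ iterations, where $H=1/(1-\gamma)$ \citep{agarwal}, and policy mirror descent (PMD) converges for general mirror maps \citep{lan,xiao,liwei}. Softmax policy gradient (PG), by contrast, can take exponential time \citep{li,huang}.

On-policy sampling changes the picture. Following \citet{chung}, \citet{mei21} showed that stochastic NPG can settle on a sub-optimal action. They explained this by the \emph{committal rate} $\kappa$, the polynomial rate at which an algorithm concentrates on an action that is sampled forever, and proved that $\kappa\le1$ is necessary for almost sure global convergence. They asked for a necessary and sufficient condition, and conjectured that $\kappa\in(0,1]$ characterizes global convergence at a polynomial rate. They also proposed to keep the fast geometries and control their failures with an ensemble.

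Later work has treated individual algorithms. Softmax PG converges almost surely at any constant step size in bandits \citep{mei24} and in finite-horizon MDPs \citep{robertson}. NPG converges almost surely at an asymptotic $O(1/t)$ rate if it has exact action values and subtracts the state value \citep{mei22}. \citet{lilan} gave sample complexity upper bounds for PMD with a truncated on-policy estimator, which are polynomial in $H$ for the Tsallis entropy and exponential for the Shannon entropy. Two questions remain. Which geometries converge almost surely? If a small failure probability is acceptable, can the fast geometries be used after all?

We answer both for steep decomposable mirror maps, in terms of the function $\phi$ of Definition~\ref{def:phi}.
\begin{itemize}
\item \emph{First}, Section~\ref{sec:as} shows that $x\phi(x)\to\infty$ is necessary and sufficient for almost sure global convergence on all finite MDPs. Sufficiency allows noisy returns, tied actions, arbitrary bounded baselines, any constant step size, and trajectories from a single start state.
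\item \emph{Second}, Section~\ref{sec:samples} gives lower and upper bounds which show that the sample complexity is governed by $1/\phi(H)$. A finite committal rate is the exponent of the horizon, up to an additive constant. An infinite one rules out polynomial sample complexity.
\item \emph{Finally}, Section~\ref{sec:remedies} shows that NPG remains exponentially slow with ensembles and with the value baseline.
\end{itemize}
All proofs are in the appendix.

\section{Understanding Geometry in On-policy Policy Optimization}

We consider an MDP with $S$ states, at most $K\ge2$ actions per state, rewards in $[0,1]$ and discount $\gamma\in[0,1)$. We write $H=1/(1-\gamma)$. The value, action value and advantage functions of a policy $\pi$ are $V^\pi$, $Q^\pi$ and $A^\pi$, and $d^\pi_\rho$ is its discounted state distribution from $\rho$. For the $t$th iterate we write $\pi_t,V_t,Q_t$.

\subsection{Geometries}

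Let $h(\pi)=\sum_a h_0(\pi(a))$, where $h_0$ is strictly convex and continuously differentiable on $(0,1]$, and $h_0'(p)\to-\infty$ as $p\to0$.

\begin{definition}[Committal function]\label{def:phi}
Let $\psi(p)=h_0'(1)-h_0'(p)$. The committal function of $h$ is $\phi=\psi^{-1}:[0,\infty)\to(0,1]$.
\end{definition}

Every continuous, strictly decreasing $\phi$ with $\phi(0)=1$ and $\phi(\infty)=0$ arises in this way. Given parameters $\theta$, the policy at $s$ is the maximizer of $\ip{\pi}{\theta(s,\cdot)}-h(\pi)$, namely
\[
\pi_\theta(a|s)=\phi\big(\lambda(s)-\theta(s,a)\big),
\]
where $\lambda(s)$ normalizes the probabilities. Exact PMD is the update $\theta_{t+1}=\theta_t+\eta Q_t$. The Shannon entropy gives $\phi(x)=e^{-x}$, which is NPG. Up to scaling, the Tsallis entropies, the log-barrier and the inverse power barriers give $\phi(x)=(1+x)^{-\kappa}$ with $\kappa>1$, $\kappa=1$ and $\kappa<1$, respectively.

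A \emph{leader} at $s$ is a maximizer of $\theta(s,\cdot)$. The \emph{gap} of an action is $g(s,a)=\max_{a'}\theta(s,a')-\theta(s,a)$. A leader has probability in $[1/K,1]$, so
\begin{equation}\label{eq:gap}
\phi_K(g(s,a))\le\pi_\theta(a|s)\le\phi(g(s,a)),\qquad\text{where }\phi_K(x):=\phi(x+\psi(1/K)).
\end{equation}

\subsection{On-policy Stochastic Setting}

\begin{update}[On-policy PMD]\label{upd}
Fix $\eta>0$ and a batch size $B\ge1$. At iteration $t$, select a set of states $\cS_t$ and baselines $b_t(s)\in[0,H]$. At each $s\in\cS_t$, draw actions $a_1,\dots,a_B\sim\pi_t(\cdot|s)$ and returns $G_i\in[0,H]$ with conditional mean $Q_t(s,a_i)$. Set
\[
\hat Q_t(s,a)=\frac1B\sum_{i=1}^B\frac{\I\{a_i=a\}}{\pi_t(a|s)}\big(G_i-b_t(s)\big),\qquad
\theta_{t+1}(s,\cdot)=\theta_t(s,\cdot)+\eta\,\hat Q_t(s,\cdot).
\]
The other states keep their parameters.
\end{update}

Let $\cF_t$ contain the past together with $\cS_t$ and $b_t$, and let $\E_t=\E[\,\cdot\,|\cF_t]$. The action--return pairs of iteration $t$ are independent given $\cF_t$. A valid return is $H$ times the reward observed at a geometric time along a rollout. The choice $G_i=Q_t(s,a_i)$ is the \emph{exact critic}.

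\emph{Parallel sampling} selects every state at every iteration. With the exact critic, $B=1$ and $b_t=0$, it is the model of \citet{mei21}. \emph{Trajectory sampling} selects one state $s_t\sim d^{\pi_t}_\rho$.

Suppose that $b_t=0$ and that a bandit action with positive reward is sampled forever. The gaps of the other actions then grow linearly in $t$. By \eqref{eq:gap}, the committal rate of \citet{mei21} is the same for all such actions and equals
\[
\kappa=\sup\Big\{\alpha\ge0:\limsup_{x\to\infty}x^\alpha\phi(x)<\infty\Big\}.
\]
We call $\phi$ \emph{regular} if $\log\phi(x)/\log x\to-\kappa$. Table~\ref{tab} lists our conclusions for the standard geometries.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
&Power barrier&Log-barrier&Tsallis&NPG\\
&$0<\kappa<1$&$\kappa=1$&$1<\kappa<\infty$&$\kappa=\infty$\\
\midrule
Exact gradient, bandit error&$\Theta(t^{-\kappa})$&$\Theta(1/t)$&$\Theta(t^{-\kappa})$&$e^{-\Theta(t)}$\\
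On-policy, worst case&converges a.s.&fails w.p.\ $1$&fails w.p.\ $>0$&fails w.p.\ $>0$\\
On-policy samples, best tuning&$\mathrm{poly}(H)$&$\mathrm{poly}(H)$&$H^{\kappa+O(1)}$&$e^{\Theta(H)}$\\
\bottomrule
\end{tabular}
\caption{Behaviour without a baseline. The second row fixes the step size and batch size. The third row allows them to depend on $H$, and allows truncation.}\label{tab}
\end{table}

\section{A Necessary and Sufficient Condition for Almost Sure Global Convergence}\label{sec:as}

\begin{theorem}[Convergence criterion]\label{thm:as}
Fix a geometry $\phi$, a step size $\eta>0$ and a batch size $B\ge1$ in Update~\ref{upd}.
\begin{itemize}
\item[\textbf{(i)}] Suppose that $x\phi(x)\to\infty$. For every finite MDP, every initialization, every sequence of baselines, and every selection rule that almost surely selects each state infinitely often, $V_t\to V^*$ almost surely. Under trajectory sampling from any $\rho$, the same holds at all states reachable from $\rho$.
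\item[\textbf{(ii)}] Suppose that $\liminf_{x\to\infty}x\phi(x)<\infty$. Use parallel sampling, the exact critic and $b_t=0$. There is a two-state MDP with positive rewards on which $\Pr(V_t\to V^*)<1$ from every initialization. If $\int_0^\infty\phi=\infty$, this probability is $0$.
\end{itemize}
\end{theorem}

No regularity of $\phi$ is needed. By \eqref{eq:gap}, the theorem says that \emph{on-policy PMD without a baseline converges almost surely on all MDPs exactly when its exact-gradient version has error $\omega(1/t)$ on a two-armed bandit}.

The threshold has a simple meaning. One draw of an action with gap $g$ moves its parameter by about $1/\phi(g)$, and the criterion asks this move to be $o(g)$. When it is, a rare bad action tends to stay rare, and a rare good action is eventually promoted. Otherwise, either exploration can stop or single draws erase the lead infinitely often. The committal rate was designed to detect the first failure and does not see the second.

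Slightly inside the threshold, sampling does not change the asymptotic rate. Let $\Delta^*(s,a)=V^*(s)-Q^*(s,a)$, and let $N_t(s)$ count the selections of $s$ before time $t$.

\begin{theorem}[Rate]\label{thm:rate}
In Theorem~\ref{thm:as}(i), suppose that $\phi(x)\ge x^{-\alpha}$ for some $\alpha<1$ and all large $x$. Then almost surely, whenever $\Delta^*(s,a)>0$,
\[
\pi_t(a|s)=\phi\big((1+o(1))\,\eta\,\Delta^*(s,a)\,N_t(s)\big).
\]
\end{theorem}

These two theorems decide Conjecture~1 of \citet{mei21} for regular geometries. Consider parallel sampling on an MDP that has a sub-optimal action. For $\kappa<1$ the error is $t^{-\kappa+o(1)}$ almost surely, which is a polynomial rate exactly when $\kappa>0$. For $\kappa>1$ almost sure convergence fails. The conjecture is therefore correct for $\kappa\ne1$.

At $\kappa=1$ both outcomes occur. The geometry $\phi(x)=\log(e+x)/(1+x)$ always converges. The log-barrier with $\eta>4B$ converges to the optimum with probability zero on the bandit with rewards $(1,1/2)$, as the proof of part (ii) shows. This refutes the conjecture as stated.

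\section{The Trade-off between Geometry and Sample Complexity}\label{sec:samples}

Theorem~\ref{thm:as} leaves open that a fast geometry is still the best choice at a fixed confidence level, once it is tuned. We now show that tuning cannot make it efficient. In this section and the next we use parallel sampling and $\theta_1=0$, so state coverage is perfect and the initial policy is uniform.

\subsection{Lower Bound}

We allow arbitrary $\cF_t$-measurable step sizes $\eta_t>0$ and batch sizes $B_t\ge1$. They are shared by all states, and may be chosen with full knowledge of the MDP. We also allow a wider class of estimators.

\begin{definition}[Conservative estimator]\label{def:cons}
An estimator $\hat Q_t$ is conservative if, given $\cF_t$, it is independent across states and
\begin{itemize}
\item[(E1)] $\hat Q_t\ge0$ and $\E_t\hat Q_t\le Q_t$;
\item[(E2)] $\hat Q_t(s,a)=0$ unless $a$ is drawn at $s$ in iteration $t$;
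\item[(E3)] $\Pr(\hat Q_t(s,a)\ge Q_t(s,a)/2\mid\cF_t)\ge1/64$ whenever $\pi_t(a|s)\ge1/4$ and $Q_t(s,a)\ge H/4$.
\end{itemize}
\end{definition}

The estimator of Update~\ref{upd} with $b_t=0$ is conservative. Indeed, under the conditions of (E3) its second moment is at most $HQ_t/\pi_t\le16Q_t^2$, and the Paley--Zygmund inequality applies. It stays conservative under \emph{truncation} at a level $p\le1/4$, which sets $\hat Q_t(s,a)=0$ when $\pi_t(a|s)<p$.

\begin{theorem}[Lower bound]\label{thm:lower}
For every geometry $\phi$ there is $c>0$ with the following property. For all large $H$ there is an MDP with $O(H)$ states and at most two actions per state such that, for every conservative estimator, all $(\eta_t,B_t)$ and every $N\ge1$,
\[
\Pr\left(\begin{array}{c}\text{some $\pi_t$ computed from at most $N$ draws}\\ \text{per state has }V^*(\rho)-V_t(\rho)\le cH\end{array}\right)\le\frac{NH}{c}\Big(\phi(cH)+e^{-cH}\Big).
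\]
Here $\rho$ is the uniform distribution on states.
\end{theorem}

So NPG needs $e^{\Omega(H)}$ samples to reach an accuracy that exact NPG reaches in $O(H)$ iterations. More generally, every geometry with $\kappa=\infty$ has super-polynomial sample complexity.

The cause is a delay. Information about a distant reward travels backwards at a bounded speed, when time is measured by cumulative step size. An action leading to that reward looks bad until the information arrives, and by then its gap is $\Omega(H)$. Smaller steps slow both processes equally.

\subsection{Upper Bound}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\eps,\delta\in(0,1)$. Choose an integer $T$ such that $R:=K\int_0^{2T}\phi$ satisfies $H^2(R+2)/T\le\eps/2$. Let
\[
\zeta=\frac{\eps}{8HT},\qquad 0<p\le\min\Big\{\phi_K\big(H(R+2)\big),\frac{\zeta}{KH}\Big\},\qquad
B=\Big\lceil\frac{3H^2}{p\zeta^2}\log\frac{2SKT}{\delta}\Big\rceil .
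\]
Run Update~\ref{upd} with $\eta=1/H$, $b_t=0$ and truncation at $p$. Then $\|V^*-V_T\|_\infty\le\eps$ with probability at least $1-\delta$. If also $p\le\phi_K(2T)$, the same holds without truncation.
\end{theorem}

Such a $T$ exists because $\phi\to0$. If $\int_0^\infty\phi<\infty$ and $K$ is fixed, then $R=O(1)$ and $T=O(H^2/\eps)$. The number of draws per state is then at most $\mathrm{poly}(H,1/\eps,\log(S/\delta))/\phi(CH)$ for a constant $C$, with a polynomial whose degree does not depend on $\phi$. With Theorem~\ref{thm:lower}, this gives $H^{\kappa+O(1)}$ for the Tsallis entropies and $e^{\Theta(H)}$ for NPG.

If $\phi$ is regular and $0<\kappa<\infty$, then $T$ and $1/\phi_K(2T)$ are polynomial in $K$, $H$ and $1/\eps$. This yields a second classification.

\begin{corollary}
Let $\phi$ be regular with $\kappa>0$. Update~\ref{upd} with $b_t=0$ can be tuned to have polynomial sample complexity on all finite MDPs if and only if $\kappa<\infty$. If $\kappa<1$, the same tuned algorithm also converges almost surely.
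\end{corollary}

\section{Ensemble Methods and Value Baselines}\label{sec:remedies}

\subsection{Ensemble Methods}

On a bandit, the best of $O(\log(1/\delta))$ runs of NPG converges linearly with probability $1-\delta$ \citep{mei21}. The bound in Theorem~\ref{thm:lower} is linear in the number of samples, so a union bound shows that it cannot be avoided by dividing the samples among runs.

\begin{corollary}
On the MDP of Theorem~\ref{thm:lower}, consider $M$ runs with conservative estimators and at most $N$ draws per state each. The runs may be tuned differently. If with probability at least $1/2$ some iterate of some run has $V^*(\rho)-V_t(\rho)\le cH$, then
\[
MN\ge\frac{c}{2H(\phi(cH)+e^{-cH})}.
\]
For NPG, $MN=e^{\Omega(H)}$.
\end{corollary}

\subsection{Value Baselines}

\citet{mei22} proved that NPG with the exact critic and $b_t=V_t$ converges almost surely at any constant step size, when one state is sampled per iteration. This estimator is not conservative. The baseline nearly freezes the probability of an action that is not being drawn, which blocks the mechanism of Theorem~\ref{thm:lower}. The update is nevertheless exponentially slow, even though we apply it at every state in every iteration.

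\begin{theorem}[Value baseline]\label{thm:baseline}
Use Update~\ref{upd} with $\phi(x)=e^{-x}$, $B=1$, the exact critic and $b_t=V_t$. There is $c>0$ such that, for all large $H$, some MDP with $O(H^2)$ states and at most three actions per state has the following property. For every $\eta>0$, with probability at least $1-e^{-cH}$,
\[
\|V^*-V_t\|_\infty\ge H/20\qquad\text{for all }t\le e^{cH}.
\]
\end{theorem}

By a union bound, an ensemble of $e^{cH/2}$ runs fails as well. Here the delay makes two actions so rare that one draw of either moves its parameter by $\Omega(H)$, however small $\eta$ is. Such a draw can push the optimal action down directly, or lift its sub-optimal rival far above it.

\section{Discussions}

\subsection{Relation to Earlier Arguments}

Sharp conditions for a bandit algorithm to be infallible go back to \citet{lpt}, who studied step sizes for the two-armed reward-inaction scheme. The integrable case of Theorem~\ref{thm:as}(ii) is the argument of \citet{mei21}.

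The proof of Theorem~\ref{thm:as}(i) chains together policy improvements that each have probability bounded below. \citet{ov} use a strategy of this kind for Monte Carlo optimistic policy iteration, with decreasing step sizes and uniformly sampled actions. Our proof must also control importance weights that grow without bound, and rarely visited states at which the policy remains randomized.

Theorem~\ref{thm:upper} uses two ideas of \citet{lilan}: truncate rare actions, and show inductively that optimal actions are never truncated. We include it to cover all geometries and to show that Theorem~\ref{thm:lower} is sharp. Conversely, Theorem~\ref{thm:lower} shows that an exponential factor like the one in their entropy bound is unavoidable for conservative estimators.

Our lower bounds use the classical combination lock \citep{kl,agarwal}. It is usually hard because distant states are not visited. Here all states are visited, and the lock serves only as a delay.

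\subsection{Scope}

Our results are tabular and concern steep decomposable mirror maps. They do not give a criterion for arbitrary update rules. The lower bounds do not cover state-dependent step sizes, or estimators that treat unsampled actions optimistically, such as importance sampling of costs. Theorem~\ref{thm:baseline} assumes a constant step size and $B=1$.

\section{Conclusion and Future Work}

The committal function governs on-policy PMD in two regimes. Its comparison with $1/x$ decides almost sure convergence, and its value at the horizon decides the sample complexity. The second fact is a trade-off that persists when failures are tolerated: with conservative estimates, a geometry that converges linearly under exact gradients is not polynomially efficient on-policy. It remains open to treat non-decomposable mirror maps, and to decide whether some step size schedule makes NPG with the value baseline polynomial.

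\newpage
\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

We use the following standard facts; see, e.g., \citep{hh}.
\begin{itemize}
\item \emph{Conditional Borel--Cantelli.} Up to a null set, adapted events occur infinitely often exactly when the sum of their conditional probabilities diverges.
\item \emph{Maximal inequality.} A nonnegative supermartingale started at $z$ ever reaches $z'$ with probability at most $z/z'$.
\item \emph{Strong law.} For martingale differences with conditional variances $\sigma_n^2$, the averages tend to $0$ almost surely on $\{\sum_n\sigma_n^2/n^2<\infty\}$.
\end{itemize}
We also use the performance difference lemma \citep{kl}. If $u(s)=\sum_a\pi(a|s)A^{\bar\pi}(s,a)$ and $P_\pi$ is the transition matrix of $\pi$, then $V^\pi-V^{\bar\pi}=(I-\gamma P_\pi)^{-1}u$. This inverse dominates $I$ entrywise and has row sums $H$. Hence
\begin{equation}\label{eq:pdl}
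\|V^\pi-V^{\bar\pi}\|_\infty\le H\|u\|_\infty,\qquad\text{and}\qquad u\ge-\nu\ \Longrightarrow\ V^\pi-V^{\bar\pi}\ge u-(H-1)\nu .
\end{equation}

\section{Proofs for Almost Sure Global Convergence (Section~\ref{sec:as})}

\subsection{Sufficiency}

Assume that $x\phi(x)\to\infty$. For $\Delta\in(0,H]$, choose $g_0=g_0(\Delta)>0$ such that $g\phi_K(g)\ge8K\eta H^2/\Delta$ for all $g\ge g_0$.

Let $s\in\cS_t$, let $a\ne a'$ be actions whose gaps are at most $g$, and let $X$ be the increment of $\theta(s,a')-\theta(s,a)$. The baseline cancels in expectation, so $\E_tX=\eta(Q_t(s,a')-Q_t(s,a))$. By \eqref{eq:gap},
\[
|X|\le\eta H/\phi_K(g),\qquad\E_tX^2\le2\eta^2H^2/\phi_K(g).
\]
These bounds are immediate for $B=1$, and follow for all $B$ by convexity. Therefore
\begin{equation}\label{eq:mom}
|X|\le g/2\quad\text{and}\quad\E_tX^2\le\frac{\eta\Delta g}{4K}\qquad\text{if }g\ge g_0 .
\end{equation}
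In particular, a gap of at least $g_0$ can at most halve in one iteration.

Lemmas~\ref{lem:stay}--\ref{lem:ladder} assume that every state is selected infinitely often almost surely. We write $\ell_t(s)$ for a leader at $s$, fix a time $t_0$, and let $\sigma\ge t_0$ be a stopping time.

\begin{lemma}[Rare bad actions stay rare]\label{lem:stay}
Suppose that $g_{t_0}(s,a)\ge g_0$, and that for $t_0\le t<\sigma$ we have $g_t(s,a)\ge g_0$ and $Q_t(s,\ell_t(s))\ge Q_t(s,a)+\Delta$. Then $1/g_{t\wedge\sigma}(s,a)$ is a supermartingale for $t\ge t_0$, and $g_t(s,a)\to\infty$ almost surely on $\{\sigma=\infty\}$.
\end{lemma}
\begin{proof}
Let $t<\sigma$, $s\in\cS_t$ and $g=g_t(s,a)$. Taking $a'=\ell_t(s)$ gives $g_{t+1}(s,a)\ge g+X$. Since $1/(1+z)\le1-z+2z^2$ for $|z|\le1/2$, \eqref{eq:mom} gives
\[
\E_t\frac1{g_{t+1}(s,a)}\le\frac1g-\frac{\E_tX}{g^2}+\frac{2\,\E_tX^2}{g^3}\le\frac1g-\frac{\eta\Delta}{2g^2}.
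\]
So the stopped process is a nonnegative supermartingale. It converges, and the sum of $g_t^{-2}$ over the selections of $s$ before $\sigma$ is almost surely finite. On $\{\sigma=\infty\}$ its limit must be $0$.
\end{proof}

\begin{lemma}[Rare good actions do not stay rare]\label{lem:rise}
Let $C$ be a set of actions at $s$, and let $a\notin C$. Suppose that for $t_0\le t<\sigma$ we have $g_t(s,a)\ge g_0$, $\ell_t(s)\in C$, and $Q_t(s,a)\ge Q_t(s,a')+\Delta$ for all $a'\in C$. Then $\sigma<\infty$ almost surely.
\end{lemma}
\begin{proof}
Put $Z_t=\sum_{a'\in C}(\theta_t(s,a')-\theta_t(s,a))_+^2$. Let $t<\sigma$, $s\in\cS_t$ and $g=g_t(s,a)$.

If $a'$ has gap $g'\ge2g$, then $\theta_t(s,a')-\theta_t(s,a)=g-g'\le-g'/2$. By \eqref{eq:mom}, its term is zero before and after the update. For the other terms, use $(x+X)_+^2\le x_+^2+2x_+X+X^2$, and apply \eqref{eq:mom} with $2g$. Each of them has $\E_tX\le-\eta\Delta$, and the leader has $x_+=g$. Thus
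\[
\E_tZ_{t+1}-Z_t\le-2\eta\Delta g+\eta\Delta g/2\le-\eta\Delta g_0 .
\]
As $Z_t\ge0$, the state $s$ is almost surely selected only finitely often before $\sigma$.
\end{proof}

\begin{lemma}[Uniform chance of progress]\label{lem:ladder}
Let $W(\pi)=\sum_sV^\pi(s)$. There are $c,\eps_0>0$ such that, for every $t_0$, the following has probability at least $c$ given $\cF_{t_0}$: either $V_t\to V^*$, or $W(\pi_t)\ge W(\pi_{t_0})+\eps_0$ for some $t>t_0$.
\end{lemma}
\begin{proof}
The set of all policies, including those on the boundary, is compact. It therefore suffices to fix a policy $\bar\pi$ and find constants that work whenever $\pi_{t_0}$ lies in some neighbourhood of $\bar\pi$.

Write $\bar A=A^{\bar\pi}$ and $u_t(s)=\sum_a\pi_t(a|s)\bar A(s,a)$. Choose $\Delta\in(0,H]$ such that distinct elements of $\{0\}\cup\{\bar A(s,a)\}_{s,a}$ differ by at least $2\Delta$, and let $g_0=g_0(\Delta)$. If $\|u_t\|_\infty\le\Delta/(2H)$, then $\|Q_t-Q^{\bar\pi}\|_\infty\le\Delta/2$ by \eqref{eq:pdl}, and so
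\begin{equation}\label{eq:order}
\bar A(s,a)>\bar A(s,a')\ \Longrightarrow\ Q_t(s,a)\ge Q_t(s,a')+\Delta .
\end{equation}
Call $s$ \emph{mixed} if $\bar\pi(\cdot|s)$ gives positive probability to an action with $\bar A(s,a)\ne0$. Call $(s,a)$ \emph{bad} if $s$ is not mixed and $\bar A(s,a)<0$. Bad pairs have $\bar\pi(a|s)=0$.

\textbf{First part: one update of a mixed state.} We claim that there are $c_1,\eps_1\in(0,1]$ with the following property. If $s\in\cS_t$ is mixed, $\pi_t(\cdot|s)$ is close enough to $\bar\pi(\cdot|s)$, and \eqref{eq:order} holds, then $u_{t+1}(s)\ge\eps_1$ with conditional probability at least $c_1$.

Let $a^+$ and $a^-$ maximize and minimize $\bar A(s,\cdot)$ on the support of $\bar\pi(\cdot|s)$. Their advantages differ, because $\sum_a\bar\pi(a|s)\bar A(s,a)=0$. By \eqref{eq:order}, either $Q_t(s,a^+)-b_t(s)\ge\Delta/2$ or $Q_t(s,a^-)-b_t(s)\le-\Delta/2$.

In the first case, a return for $a^+$ exceeds the baseline by $\Delta/4$ with probability at least $\Delta/(4H)$. So with probability at least $(\bar\pi(a^+|s)\Delta/(8H))^B$, all $B$ draws are $a^+$ and have such returns. Then only $\theta(s,a^+)$ changes, by some $z\in[\eta\Delta/4,\,2\eta H/\bar\pi(a^+|s)]$. The policy $\pi=\pi_t(\cdot|s)$ becomes
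\[
\pi'(a)=\phi\big(\psi(\pi(a))-z\,\I\{a=a^+\}+\mu\big),
\]
where $\mu$ normalizes. Set $\psi(0)=\infty$, $\phi(\infty)=0$, and $\phi(x)=1-x$ for $x<0$. The sum of the right side over $a$ is then jointly continuous in $(\pi,z,\mu)$ on the closed simplex, and strictly decreasing in $\mu$. Hence $\mu\in[-|z|,|z|]$ and $\pi'$ are continuous in $(\pi,z)$.

At $\pi=\bar\pi(\cdot|s)$ we have $\mu>0$. Every supported action other than $a^+$ then loses mass to $a^+$, and unsupported actions stay at zero. So $\sum_a\pi'(a)\bar A(s,a)>0$. Continuity and the compactness of the range of $z$ prove the claim in this case. The second case is symmetric, with $z<0$ and mass moving from $a^-$ to the other supported actions.

\textbf{Second part: waiting without losing value.} Let
\[
\eps=\min\{\eps_1,\ \Delta/(2H),\ \Delta\phi_K(g_0)\},\qquad\eps'=\eps/(4SH),
\]
and choose $y\ge g_0$ with $KH\phi(y/2)\le\eps'$. If all bad pairs have gap at least $y/2$, then at every state that is not mixed the negative terms of $u_t(s)$ sum to at least $-\eps'$.

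Take the neighbourhood of $\bar\pi$ so small that the first part applies, $\|u_{t_0}\|_\infty\le\eps'$, and every bad pair has gap at least $2SKy$. The last condition can be met by \eqref{eq:gap}. Let $\sigma$ be the first $t\ge t_0$ at which
\begin{center}
(a) some bad pair has gap at most $y$,\quad(b) $\max_su_t(s)\ge\eps$,\quad or (c) $\cS_t$ contains a mixed state.
\end{center}
The policy at mixed states is unchanged up to and including time $\sigma$. For $t<\sigma$ we thus have $-\eps'\le u_t<\eps$, so \eqref{eq:order} holds, and no leader is bad. Lemma~\ref{lem:stay} applies to every bad pair. By the maximal inequality, the probability that $\sigma<\infty$ and (a) holds at $\sigma$ is at most $SK\cdot y/(2SKy)=1/2$.

\textbf{Third part: $\bar\pi$ is optimal.} Now $\bar A\le0$ and no state is mixed, so (b) and (c) never occur. With probability at least $1/2$ we have $\sigma=\infty$. Lemma~\ref{lem:stay} then gives $u_t\to0$, and hence $V_t\to V^*$.

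\textbf{Fourth part: $\bar\pi$ is not optimal.} We first show that $\sigma<\infty$ almost surely. This is clear if there is a mixed state. Otherwise, choose a state $s$ that has an action of positive advantage. For $t<\sigma$, every such action satisfies $2\Delta\pi_t(a|s)<\eps+\eps'$. Thus $\pi_t(a|s)<\phi_K(g_0)$, and its gap exceeds $g_0$. Lemma~\ref{lem:rise} applies with $C=\{a':\bar A(s,a')\le0\}$.

So with probability at least $1/2$, $\sigma$ is finite and (a) fails at $\sigma$. In that case $u_\sigma\ge-\eps'$. If (b) holds, put $t=\sigma$. Otherwise (c) and \eqref{eq:order} hold at $\sigma$, and we put $t=\sigma+1$. With conditional probability at least $c_1^S$, the event of the first part occurs at every mixed state in $\cS_\sigma$. All bad gaps remain at least $y/2$ by \eqref{eq:mom}.

In either case $u_t\ge-\eps'$ at every state, and $u_t\ge\eps$ at some state. By \eqref{eq:pdl},
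\[
W(\pi_t)\ge W(\bar\pi)+\eps-SH\eps'\ge W(\pi_{t_0})+\eps-2SH\eps'=W(\pi_{t_0})+\eps/2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:as}(i)]
Lemma~\ref{lem:ladder} extends to stopping times $t_0$ by splitting over their values. Since $0\le W\le SH$, the gain $\eps_0$ cannot occur $m=\lfloor SH/\eps_0\rfloor+1$ times in succession. Applying the lemma $m$ times gives $\Pr(V_t\to V^*\mid\cF_{t_0})\ge c^m$ for every $t_0$. By L\'evy's zero--one law, the left side tends to the indicator of $\{V_t\to V^*\}$ as $t_0\to\infty$. This event therefore has probability one.

For trajectory sampling, restrict the MDP to the reachable states, meaning those with $d^\pi_\rho(s)>0$ under a fully supported policy. We show that each of them is selected infinitely often.

A parameter with gap $g$ rises by at most $\eta H/\phi_K(g)$ in one update. This is at most $g$ when $g\ge g_0(H)$, and is bounded otherwise. So $\max_a\theta(s,a)$ rises by at most a constant per update. Suppose that $s$ is selected infinitely often but $a$ is drawn there only finitely often. The gap of $a$ after $n$ updates is then $O(n)$. By \eqref{eq:gap} and $x\phi(x)\to\infty$, its probabilities at these updates have an infinite sum. By conditional Borel--Cantelli, this event is null.

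Hence, almost surely, if $s$ is selected infinitely often then every action is drawn there infinitely often, and so $\sum_td^{\pi_t}_\rho(s)\pi_t(a|s)=\infty$. Finally,
\[
d^\pi_\rho(s')\ge(1-\gamma)\rho(s'),\qquad d^\pi_\rho(s')\ge\gamma\,d^\pi_\rho(s)\,\pi(a|s)\,P(s'|s,a).
\]
Conditional Borel--Cantelli and induction along paths from the support of $\rho$ finish the proof.
\end{proof}

\subsection{Necessity}

\begin{proof}[Proof of Theorem~\ref{thm:as}(ii)]
The first state has two actions, with rewards $1$ and $1/2$. Both lead to an absorbing state with one action and reward $1$. The action values are $H$ and $H-1/2$ under every policy. Let $D_t=\theta_t(1)-\theta_t(2)$, and let $p(D)$ be the probability of action $2$. The function $p$ is continuous and decreasing, with $\phi_2\le p\le\phi$ on $[0,\infty)$. Convergence to $V^*$ is equivalent to $D_t\to\infty$.

\textbf{First part: $\int\phi<\infty$.} On the path where every draw is action $2$, $D_t$ falls by at least $\eta/2$ per iteration. On this path $\sum_t\pi_t(1)<\infty$ by \eqref{eq:gap}. Its probability $\prod_t(1-\pi_t(1))^B$ is therefore positive.

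\textbf{Second part: $\int\phi=\infty$.} Fix $c>\liminf x\phi(x)$, and choose $H$ so that $M:=\eta(H-1/2)/B\ge2c$. For the log-barrier with $\eta>4B$ we may take $H=1$, which is a bandit. Let $J=2\eta H$ and $F=\{x\ge0:xp(x)\le M\}$.

If $D_t\ge0$, then $D_{t+1}\le D_t+J$. If moreover $D_t\in F$ and action $2$ is drawn, then
\[
D_{t+1}\le D_t+J-M/p(D_t)\le J .
\]
On $\{D_t\to\infty\}$ this happens only finitely often. By conditional Borel--Cantelli,
\begin{equation}\label{eq:finite}
\sum_tp(D_t)\,\I\{D_t\in F\}<\infty\qquad\text{almost surely on }\{D_t\to\infty\}.
\end{equation}
We show that this sum diverges on every path with $D_t\to\infty$. Such a path visits every interval $[x,x+J)$ with $x$ large. If $F$ contains a half-line, divergence follows from $\int p=\infty$.

Otherwise $xp(x)$ passes from below $c$ to above $M$ infinitely often. There are then infinitely many disjoint intervals $[x,x']\subset F$, moving to infinity, with $xp(x)\le c$ and $x'p(x')=M$. As $p$ decreases, $x'/x\ge M/c\ge2$. The path visits such an interval at least $\lfloor x'/(2J)\rfloor$ times, and each visit contributes at least $M/x'$. Every distant interval thus contributes at least $M/(4J)$, so the sum diverges. By \eqref{eq:finite}, $\Pr(D_t\to\infty)=0$.
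\end{proof}

\subsection{Rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Fix $s$, and let $Y_n(a)$ be the increment of $\theta(s,a)$ at the $n$th selection of $s$. We have $\E|Y_n(a)|\le\eta H$, so $\sum_n|Y_n(a)|/(n\log^2(n+1))<\infty$ almost surely. By Kronecker's lemma, all gaps at $s$ are $o(n\log^2n)$ after $n$ selections.

The conditional variance of $Y_n(a)$ is at most $\eta^2H^2/\pi(a|s)$. By \eqref{eq:gap} this is $O((n\log^2n)^\alpha)$, so the strong law applies. Since $Q_t\to Q^*$ and the baselines cancel in differences,
\[
\frac{\theta_t(s,a')-\theta_t(s,a)}{N_t(s)}\to\eta\big(Q^*(s,a')-Q^*(s,a)\big)\qquad\text{for all }a,a'.
\]
Thus $g_t(s,a)/N_t(s)\to\eta\Delta^*(s,a)$, and \eqref{eq:gap} gives the result.
\end{proof}

\section{Proofs for Sample Complexity (Section~\ref{sec:samples})}

\subsection{The Delay}\label{app:chain}

Let $n=\lfloor H/8\rfloor-1$. There are two absorbing states with one action each: a goal $z_0$ with reward $1$, and a sink. All other rewards are zero. At the chain state $z_i$, for $1\le i\le n$, the action \emph{forward} leads to $z_{i-1}$ and the action \emph{quit} leads to the sink. Put
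\[
q_t=\frac{\gamma V_t(z_n)}{H}=\gamma^{n+1}\prod_{i=1}^n\pi_t(\text{forward}|z_i),\qquad\tau_t=H\sum_{k<t}\eta_k,\qquad\xi=(3/4)^{n/2}.
\]
Under an optimal policy, $q_t$ would equal $\gamma^{n+1}\ge7/8$.

We attach \emph{roots}, which are states with no incoming transitions. A root has two kinds of action. The \emph{safe} action leads to $z_0$ with probability $1/(4\gamma)$ and otherwise to the sink, so its value is $H/4$. A \emph{$\beta$-entry} leads to $z_n$ with probability $\beta$ and otherwise to the sink, so its value is $\beta q_tH$.

\begin{lemma}[Bounded speed]\label{lem:speed}
Let $x_t(i)=\theta_t(z_i,\mathrm{forward})-\theta_t(z_i,\mathrm{quit})$. Suppose that $x_t(i)$ starts at $0$, is nondecreasing in $t$, and satisfies $\E_tx_{t+1}(i)-x_t(i)\le\eta_tQ_t(z_i,\mathrm{forward})$. There is $c_0>0$, depending only on $\phi$, such that with probability at least $1-(5/6)^{n/4}$,
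\[
q_t\le\xi\qquad\text{for all $t$ with }\tau_t\le c_0n .
\]
\end{lemma}
\begin{proof}
Let $\bar x=\psi(1/4)-\psi(3/4)$. This is the lead at which one of two actions has probability $3/4$. Let $f_t$ be the largest $i$ with $x_t(i)\ge\bar x$, or $0$ if there is none. Then
\[
Q_t(z_i,\text{forward})\le H(3/4)^{(i-1-f_t)_+},\qquad q_t\le(3/4)^{n-f_t}.
\]
Define $\Psi_t=1+\sum_i(6/5)^i\min\{x_t(i)/\bar x,1\}$, so that $\Psi_t\ge(6/5)^{f_t}$. Summing separately over $i\le f_t$ and $i>f_t$,
\[
\E_t\Psi_{t+1}-\Psi_t\le\frac{\eta_tH}{\bar x}\sum_i(6/5)^i(3/4)^{(i-1-f_t)_+}\le\frac{\eta_tH}{\bar x}(6+12)(6/5)^{f_t}\le\frac{18\eta_tH}{\bar x}\Psi_t .
\]
Hence $\Psi_te^{-18\tau_t/\bar x}$ is a nonnegative supermartingale started at $1$. With the stated probability it stays below $(6/5)^{n/4}$. Take $c_0=\bar x\log(6/5)/72$. Then $\tau_t\le c_0n$ implies $\Psi_t<(6/5)^{n/2}$, and so $f_t<n/2$.
\end{proof}

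\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Attach $n$ roots, each with the safe action and a $1$-entry. There are $2n+2$ states, and every root has optimal value at least $7H/8$. By (E1), the estimate for quit is always zero, so Lemma~\ref{lem:speed} applies.

Let $T$ be the first $t$ with $\tau_{t+1}>c_0n$, with $T=\infty$ if there is none. The budget allows at most $N$ iterations. We claim that, outside an event of probability at most
\begin{equation}\label{eq:err}
(5/6)^{n/4}+Nn\sqrt\xi+Ne^{-n/8192},
\end{equation}
we have $q_t\le\xi$ for all $t\le T$, and the following hold in every iteration $t\le\min\{T,N\}$.
\begin{enumerate}
\item At every root, the estimate for the entry is at most $\sqrt\xi H$.
\item For at least $n/128$ roots, the estimate for the safe action is at least $H/8$.
\end{enumerate}
When $q_t\le\xi$, property 1 fails with conditional probability at most $n\sqrt\xi$, by (E1) and Markov's inequality. If property 1 held in all earlier iterations, every entry parameter is at most $\sqrt\xi c_0n\le\bar x$ for large $n$. Each safe action then has probability at least $1/4$. By (E3) and Hoeffding's inequality, property 2 fails with conditional probability at most $e^{-n/8192}$. This proves the claim.

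On this event, all iterates $t\le T$ have value at most $H/4$ at every root. This settles the case $T>N$.

Suppose that $T\le N$. For a root $j$, let $w_j\in[0,1]$ be the fraction of $\tau_{T+1}$ contributed by iterations in which its safe estimate was at least $H/8$. By property 2 the average of the $w_j$ is at least $1/128$. So at least $n/256$ roots have $w_j\ge1/256$. At time $T+1$, the entry at each of these roots has gap at least
\[
\big(1/2048-\sqrt\xi\big)\tau_{T+1}\ge c_0n/4096
\]
for large $n$. This holds however large the last step $\eta_T$ is.

By (E1) and (E2), the gap cannot shrink until the entry is drawn. The probability that one of these entries is drawn within the budget is thus at most $nN\phi(c_0n/4096)$. If none is drawn, these roots have value at most $H/4+H\phi(c_0n/4096)\le H/2$ for the rest of the budget.

In all cases, every iterate within the budget satisfies
\[
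V^*(\rho)-V_t(\rho)\ge\frac{n/256}{2n+2}\cdot\frac{3H}{8}.
\]
Adding $nN\phi(c_0n/4096)$ to \eqref{eq:err} and taking $c$ small proves the theorem.
\end{proof}

\subsection{Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
An estimate that is not truncated averages $B$ independent terms in $[0,H/p]$, each with variance at most $H^2/p$. By Bernstein's inequality, its error exceeds $\zeta$ with conditional probability at most $2\exp(-Bp\zeta^2/(3H^2))$. So with probability at least $1-\delta$, all such errors in the first $T$ iterations are at most $\zeta$. We work on this event.

Here $0\le\hat Q_t\le2H$, so all parameters stay in $[0,2T]$. If $p\le\phi_K(2T)$, truncation never acts, which gives the last assertion of the theorem.

\textbf{First part: approximate improvement.} No parameter decreases, so neither does $\lambda(s)$. A truncated action therefore has $\pi_{t+1}(a|s)\le\pi_t(a|s)<p$. At every state, for $\pi\in\{\pi_t,\pi_{t+1}\}$,
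\[
|\ip{\pi}{\hat Q_t-Q_t}|\le\zeta+KpH\le2\zeta .
\]
The function $\Phi(y)=\max_\pi\{\ip{\pi}{y}-h(\pi)\}$ is convex, and its gradient is the policy with parameters $y$. Monotonicity of the gradient gives $\ip{\pi_{t+1}-\pi_t}{\hat Q_t}\ge0$, and thus $\ip{\pi_{t+1}-\pi_t}{Q_t}\ge-4\zeta$. By \eqref{eq:pdl},
\begin{equation}\label{eq:improve}
V_{t+1}\ge V_t-4H\zeta,\qquad\ip{\pi_{t+1}}{\hat Q_t}\le V_{t+1}+4H\zeta .
\end{equation}

\textbf{Second part: the largest parameter.} Let $y$ have coordinates in $[0,2T]$ and leader $\ell$. Since $\Phi$ increases in each coordinate, integrating its gradient along the $\ell$th axis and using \eqref{eq:gap} gives
\[
\Phi(y)-\Phi(0)\ge\int_0^{y(\ell)}(1-K\phi(x))\,dx\ge y(\ell)-R .
\]
Convexity also gives $\Phi(\theta_{k+1}(s,\cdot))-\Phi(\theta_k(s,\cdot))\le\eta\ip{\pi_{k+1}}{\hat Q_k}$. Let $E_t=\eta\sum_{k\le t}(V^*-V_k)\ge0$. Sum over $k\le t$, and use \eqref{eq:improve} and $\eta(V_{t+1}-V_1)\le1$. This yields
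\begin{equation}\label{eq:max}
\max_a\theta_{t+1}(s,a)\le\eta tV^*(s)-E_t(s)+R+1+4t\zeta .
\end{equation}

\textbf{Third part: optimal actions are never truncated.} Fix an optimal action $a^*(s)$ at each state. None is truncated at time $1$. Suppose that none is truncated up to time $t\le T$. Since $Q_k(s,a^*(s))=V^*(s)-\gamma\sum_{s'}P(s'|s,a^*(s))(V^*-V_k)(s')$, we have
\[
\theta_{t+1}(s,a^*(s))\ge\eta tV^*(s)-\gamma\|E_t\|_\infty-t\zeta .
\]
Subtract this from \eqref{eq:max} and use $5T\zeta\le1$ to get
\[
g_{t+1}(s,a^*(s))+E_t(s)\le\gamma\|E_t\|_\infty+R+2 .
\]
Both terms on the left are nonnegative. Maximizing over $s$ gives $\|E_t\|_\infty\le H(R+2)$, and then $g_{t+1}(s,a^*(s))\le H(R+2)$. By \eqref{eq:gap}, $\pi_{t+1}(a^*(s)|s)\ge p$, which closes the induction.

Finally, \eqref{eq:improve} gives $V^*-V_T\le HE_T/T+4HT\zeta\le H^2(R+2)/T+\eps/2\le\eps$.
\end{proof}

\section{Proofs for Value Baselines (Section~\ref{sec:remedies})}

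\begin{proof}[Proof of Theorem~\ref{thm:baseline}]
Use the chain of Appendix~\ref{app:chain}. Each root has a safe action $0$, a $\beta_1$-entry $1$ and a $\beta_2$-entry $2$. Attach $n^2$ roots of each of two types:
\[
\text{type I: }(\beta_1,\beta_2)=(0,2/5),\qquad\text{type II: }(\beta_1,\beta_2)=(3/4,1).
\]
In both types, action $2$ is optimal and the other actions have $\Delta^*\ge H/10$. Call a root \emph{wrong} at time $t$ if $V^*-V_t\ge H/20$ there. A root is wrong whenever $\pi_t(2)\le1/2$ or $q_t\le1/4$.

At a chain state, forward has nonnegative advantage and quit has nonpositive advantage. So $x_t(i)$ is nondecreasing, with mean increment $\eta Q_t(z_i,\text{forward})$. Thus $q_t$ is nondecreasing, and Lemma~\ref{lem:speed} applies. The roots do not influence the chain. Condition on a chain trajectory in the event of that lemma, after which the roots evolve independently. Let
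\[
\alpha=\eta H/4,\qquad L=c_1n,\qquad N=\lfloor e^{L/2}\rfloor,\qquad t_*=\lfloor c_0n/(4\alpha)\rfloor,
\]
where $c_1>0$ is so small that $6448L\le c_0n$ and $\xi\le e^{-20L}$. Throughout, $n$ is large. We have $q_t\le\xi$ for $t\le t_*+1$, so all roots are wrong up to that time. We may therefore assume that $t_*<N$.

It suffices to show that a root of one of the two types is wrong at all $t\le N$ with probability at least $c_2/n$, where $c_2>0$ is an absolute constant. Some root then has this property with probability at least $1-e^{-c_2n}$.

\textbf{First part: traps.} Call a root \emph{trapped} at time $t$ if
\[
\theta_t(a)-\theta_t(2)\ge L+\log(1+4\alpha),
\]
where $a=0$ for type I, and $a=1$ for type II. For type II we also require $q_t>1/2$. From then on $a$ is the better of the actions $0$ and $1$, so its advantage is at least $-H\pi(2)$. A draw of $a$ thus lowers $\theta(a)$ by at most $4\alpha e^{\theta(2)-\theta(a)}$.

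By induction, as long as action $2$ is not drawn, during the next $N$ iterations the margin falls by at most $e^{1-L}$ per iteration and by at most $1$ in total. Meanwhile $\pi(2)\le e^{1-L}$. So a trapped root stays wrong for $N$ more iterations with probability at least $1-Ne^{1-L}\ge1/2$. It remains to trap a root with probability $\Omega(1/n)$, while keeping it wrong until then.

Suppose that $\alpha\ge L$. With probability $1/3$, a type I root first draws action $0$. This raises $\theta(0)$ by at least $3\alpha/2$ and traps the root. From now on assume $\alpha<L$, so that a margin of $2L$ is enough for a trap.

\textbf{Second part: a symmetric reference root.} Write $u=\theta(0)-\theta(1)$ and $v=\theta(0)-\theta(2)$. Let $(\bar u_t,\bar v_t)$ be the process obtained when $q_t$ is replaced by $0$. Its updates are as follows.
\begin{itemize}
\item A draw of $0$ adds $\alpha(e^{-\bar u}+e^{-\bar v})$ to both coordinates.
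\item A draw of $1$ adds $\alpha e^{\bar u}$ to $\bar u$.
\item A draw of $2$ adds $\alpha e^{\bar v}$ to $\bar v$.
\end{itemize}
The law of this process is invariant under exchanging the coordinates. Each coordinate starts at $0$, is nondecreasing, and has mean increment $\alpha$.

Define $\Gamma$ by $\alpha e^\Gamma=400L$, so that $e^\Gamma>400$. Let $T$ be the first time at which $\max\{\bar u,\bar v\}\ge3L$ or $\min\{\bar u,\bar v\}\ge\Gamma$. Until a coordinate reaches $\min\{\Gamma,3L\}$, its increments are at most $400L$. By optional stopping, reaching this level takes at most $403L/\alpha$ iterations in expectation. Hence $\E[T-1]\le806L/\alpha$. Markov's inequality and $6448L\le c_0n$ give
\begin{equation}\label{eq:T}
\Pr(T\le t_*+1)\ge1/2 .
\end{equation}

\textbf{Third part: coupling.} Couple the draws of a true root of either type maximally with those of the reference root, up to time $\min\{T,t_*+1\}$. While the draws agree, let $d_t=\max\{|u_t-\bar u_t|,|v_t-\bar v_t|\}$, and let $J_t$ be the amount added in the reference update.

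Suppose that $t<T$, $t\le t_*$ and $d_t\le1$. Every action of the true root then has probability at least $e^{-3L-2}/3$. Replacing $q_t$ by $0$ changes each advantage by at most $\xi H$, and hence each increment by at most $12\alpha\xi e^{3L+2}$. Evaluating the reference formulas at $(u_t,v_t)$ instead of $(\bar u_t,\bar v_t)$ changes the increment by at most $(e^{d_t}-1)J_t\le2d_tJ_t$. Therefore
\[
d_{t+1}\le(1+2J_t)\,d_t+12\alpha\xi e^{3L+2}.
\]
The $J_t$ before the last step sum to at most $6L$, and the last one is at most $Le^{3L}$. Since $12\alpha t_*\le3c_0n$, induction gives
\[
d_t\le3c_0n\,\xi e^{3L+2}\cdot e^{12L}(1+2Le^{3L})\le e^{19L}\xi\le e^{-L}.
\]
The two action distributions are within $2d_t$ in total variation. The coupling thus fails with probability at most $2Ne^{-L}\le2e^{-L/2}$.

\textbf{Fourth part: one rare draw traps the root.} Suppose first that the event $\{T\le t_*+1,\ \max\{\bar u_T,\bar v_T\}\ge3L\}$ has probability at least $1/4$. By symmetry, $T\le t_*+1$ and $\bar v_T\ge3L$ with probability at least $1/8$. A successfully coupled root of type I is then trapped at time $T$, and we are done.

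Otherwise, by \eqref{eq:T}, with probability at least $1/4$ we have $T\le t_*+1$ and $g:=\min\{\bar u_T,\bar v_T\}\ge\Gamma$. Given $(T,g)$, each of the events $\{\bar v_T=g\}$ and $\{\bar u_T=g\}$ has probability at least $1/2$. For type I, work on the first event and call action $2$ the \emph{target}. For type II, work on the second event and call action $1$ the target. Assume that the coupling has succeeded.

Let $k=\lceil e^g/(60(1+\alpha))\rceil$. For $0\le i<k$, let $\mathcal E_i$ be the event that the true root draws action $0$ at times $T,\dots,T+i-1$, and draws the target at time $T+i$. These events are disjoint.

While $u,v\ge g-2$, we have $\pi(1)+\pi(2)\le15e^{-g}\le1/25$, so the root is wrong. A draw of $0$ then moves $\theta(0)$ by at most $4\alpha(e^{-u}+e^{-v})\le60\alpha e^{-g}$. Fewer than $k$ such draws move it by at most $1$ in total. Along $\mathcal E_i$, both coordinates therefore stay at least $g-2$, and the coordinate of the target stays within $2$ of $g$. So $\mathcal E_i$ has conditional probability at least
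\[
(1-15ie^{-g})\cdot\tfrac{24}{25}\,e^{-g-2}\ge e^{-g}/12 .
\]

If $q_{T+i}\le1/2$, the target of type I has advantage at most $H(\frac15-\frac{24}{25}\cdot\frac14)=-H/25$. If $q_{T+i}>1/2$, the target of type II has advantage at least $H(\frac38-\frac14-\frac1{25})\ge H/25$. In either case, drawing that target moves its parameter by at least
\[
\frac{4\alpha}{25}\,e^{g-2}\ge\frac{1600L}{25e^2}\ge8L .
\]
In the first case $\theta(2)$ falls by this amount, and the type I root is trapped. In the second case $\theta(1)-\theta(2)$, which was at least $-2$, rises by this amount, and the type II root is trapped.

So for every $i<k$, the event $\mathcal E_i$ traps one of the two types. Which type it traps depends only on $T+i$ and the fixed chain trajectory. The probabilities that the two types are trapped, and wrong until then, therefore sum to at least
\[
\frac14\cdot\frac12\cdot\frac1{12\cdot60(1+\alpha)}-4e^{-L/2}\ge\frac1{5760(1+L)}-4e^{-L/2}=\Omega(1/n).
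\]
One of the two probabilities is at least half of this, which completes the proof.
\end{proof}

\end{document}
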